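# Structured Perturbations of Convex Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renegar and Lewis expressed the distance from a conic system or convex process inclusion to inconsistency in terms of the unperturbed data. We study the analogous formula for maps with closed convex graph between Banach spaces, under affine perturbations with finitely many independent blocks. We prove it in all Banach spaces for a class of structures that includes the unstructured case and full operator matrices. For other structures it can fail. When the blocks have separable or reflexive target spaces, we characterize the block spaces for which it always holds. For blocks from $\ell_p$ to $\ell_q$ (with $1<p,q<\infty$) the condition is $p\ne q$, and for blocks into $c_0$ it is that the domain be a Grothendieck space. For blocks between Hilbert spaces we give a corrected formula, valid for every such block structure.

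**Mathematics Subject Classifications:** Primary: 90C31, 49J53; Secondary: 46A30, 47A55.

**Key words:** distance to inconsistency, structured perturbation, convex process, strictly cosingular operator, Grothendieck space.

## 1. Introduction

If $M$ is an invertible matrix, the equation $(M+A)x=b$ is solvable for every $b$ as long as $\|A\|<\|M^{-1}\|^{-1}$. By the Eckart–Young theorem, some rank-one matrix $A$ destroys this property exactly at the threshold. Renegar [13] found a corresponding formula for conic linear systems.

Lewis [6, Thm 4.5], building on [5], extended it to every *closed convex process* $\Phi$ between Banach spaces, that is, every set-valued map whose graph is a closed convex cone. He showed that the infimum of $\|A\|\vee\|y\|$ for which $b+y\in\Phi(x)+Ax$ is inconsistent equals the infimum of $\|y\|$ for which the system

$$tb+y\in\Phi(x),\qquad \|x\|+t\le1,\qquad t\ge0 \tag{1.1}$$

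is inconsistent. (We write $\vee$ and $\wedge$ for max and min.)

The theory has since grown in two directions. Dontchev, Lewis and Rockafellar [2] allowed any closed convex graph, keeping the perturbations unstructured. Peña [11] and Lewis [7] computed the distance to nonsurjectivity of a process under block-structured perturbations, in finite dimensions. Later infinite-dimensional radius theorems such as [3] address a different question, the loss of metric regularity under nonlinear perturbations. Here we combine block structure, closed convex graphs and infinite dimensions.

All spaces are real Banach spaces, $B_X$ is the closed unit ball of $X$, and $L(X,Y)$ is the space of bounded operators. Throughout, $\Phi\colon X\to Y$ is a set-valued map with closed convex graph, and $b\in\Phi(\bar x)$ for some $\bar x$. A *structure* consists of operators

$$P_i\in L(V_i,Y),\qquad Q_i\in L(X,U_i)\qquad(i=1,\dots,k).$$

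We give $U=\prod U_i$ and $V=\prod V_i$ the max norm, so their duals carry the sum norm, and we write $Pv=\sum P_iv_i$ and $Qx=(Q_ix)$.

A *perturbation* is a pair $(A,y)$, where $y\in V$ and $A\colon U\to V$ is block diagonal with blocks $A_i\in L(U_i,V_i)$. Its *size* is $\|A\|\vee\|y\|$. We call it *fatal* if the inclusion

$$b+\sum_iP_iy_i\in\Phi(x)+\sum_iP_iA_iQ_ix \tag{1.2}$$

has no solution. The *structured distance to inconsistency* $\rho$ is the infimum of the sizes of fatal perturbations, with $\inf\emptyset=+\infty$.

The natural analogue of (1.1) is the following system in $x\in X$ and $w\in\mathbf R^k$, whose homogeneous version appears in [7]:

$$b+\sum_iw_iP_iy_i\in\Phi(x),\qquad w_i\ge1+\|Q_ix\|\quad(i=1,\dots,k). \tag*{$S(y)$}$$

Set

$$\gamma=\inf\{\|y\|:\ y\in V,\ S(y)\text{ inconsistent}\}.$$

The distance formulas of [6] and [7] are both instances of the equation $\rho=\gamma$ (Example 5.4). We prove three things about this equation.

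First, it holds in all Banach spaces for the "saturated" structures of Definition 3.5, which include the unstructured case. Second, when each $V_i$ is separable or reflexive, it holds for all data if and only if every operator from $U_i$ to $V_i$ has a conic form of strict cosingularity. Third, it can fail in Hilbert space, even with $\rho=1$ and $\gamma=+\infty$. For Hilbert blocks, and some others, the correct formula is $\rho=\gamma\wedge\omega$, where $\omega$ also depends only on the unperturbed data.

## 2. Finite Rank

Consider the closed convex set

$$G=\{(x,v)\in X\times V:\ b+Pv\in\Phi(x)\},$$

which contains $(\bar x,0)$, and its support function

$$h(x^*,v^*)=\sup\{\langle x^*,x\rangle+\langle v^*,v\rangle:\ (x,v)\in G\}.$$

Inclusion (1.2) says $(x,y-AQx)\in G$. Thus $(A,y)$ is fatal exactly when $y$ lies outside the convex set

$$R(A)=\{v+AQx:\ (x,v)\in G\}.$$

For $r\ge0$, we call a pair $(u^*,v^*)\in U^*\times V^*$ *$r$-dominated* if $\|u_i^*\|\le r\|v_i^*\|$ for each $i$.

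This section adapts Peña's rank-one reduction [10] and the separation argument of [7, Thm 4.1].

LEMMA 2.1 (Certificates). *If $(u^*,v^*)$ is $r$-dominated, $v^*\neq0$, and $h(Q^*u^*,v^*)\le r\|v^*\|$, then $\gamma\le r$.*

*Proof.* Given $r<s<t$, choose $y$ with $\|y\|\le t$ and $\langle v_i^*,y_i\rangle\ge s\|v_i^*\|$ for each $i$. A solution of $S(y)$ would satisfy $(x,(w_iy_i))\in G$, and hence

$$r\|v^*\|\ge\sum_i\big(\langle u_i^*,Q_ix\rangle+w_i\langle v_i^*,y_i\rangle\big)\ge\sum_i\|v_i^*\|\big(sw_i-r\|Q_ix\|\big)\ge s\|v^*\|.$$

This is impossible, so $\gamma\le t$. □

LEMMA 2.2 (Separation). *Suppose no point $(z,w)$ of a nonempty convex set $H\subset\prod_{i=1}^k Z_i\times\mathbf R^k$ satisfies $w_i>1+\|z_i\|$ for all $i$. Then there are $f_i\in B_{Z_i^*}$ and $\lambda_i\ge0$ with $\sum\lambda_i=1$ such that*

$$\sum_i\lambda_i(w_i+\langle f_i,z_i\rangle)\le1\quad\text{for all }(z,w)\in H.$$

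*Proof.* The strict inequalities define an open convex set $\Omega$ disjoint from $H$. So some nonzero functional $(z^*,\lambda)$ has supremum on $H$ no larger than its infimum on $\Omega$. Finiteness of that infimum forces $\|z_i^*\|\le\lambda_i$, and its value is then $\sum\lambda_i>0$. Normalize, and write $z_i^*=\lambda_if_i$. □

PROPOSITION 2.3 (Finite-rank distance). *The infimum of the sizes of fatal perturbations with finite-rank blocks is $\gamma$. The same holds for blocks of rank at most one. In particular, $\rho\le\gamma$.*

*Proof.* Suppose $S(y)$ is inconsistent. Apply Lemma 2.2 to the set

$$H=\{(Qx,w):\ (x,(w_iy_i))\in G\},$$

and put $A_i=\langle f_i,\cdot\rangle y_i$. For $\varepsilon>0$ the perturbation $(A,(1+\varepsilon)y)$ is fatal. Indeed, a solution $x$ would give $(Qx,w)\in H$ with $w_i=1+\varepsilon-\langle f_i,Q_ix\rangle$, and then the lemma gives $1+\varepsilon\le1$. The size of this perturbation is $(1+\varepsilon)\|y\|$, so the rank-one infimum is at most $\gamma$.

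Conversely, let $(A,y)$ be fatal, of size $r$, with finite-rank blocks. Put $W_i=A_i(U_i)+\mathbf Ry_i$ and $W=\prod W_i$. The set

$$R(A)\cap W=\{v+AQx:\ (x,v)\in G,\ v\in W\}$$

is nonempty and convex, and misses $y$. Since $W$ is finite-dimensional, some nonzero $v^*\in W^*$ is at most $\langle v^*,y\rangle\le r\|v^*\|$ on this set. Apply Lemma 2.1 with $W_i$ in place of $V_i$ and $u^*=A^*v^*$. For each $t>r$ it yields $z\in W$ with $\|z\|\le t$ and $S(z)$ inconsistent. Hence $\gamma\le r$. □

Neither completeness nor closedness of the graph was used in this section. Both will be needed for perturbations of infinite rank.

## 3. Singular Sequences

What can a fatal perturbation of size less than $\gamma$ look like? We use the following form of the Robinson–Ursescu open mapping theorem [14].

THEOREM 3.1 (Open mapping). *Let $H$ be a closed convex subset of a product $X\times V$ of Banach spaces, and let $(x_0,v_0)\in H$. Let $H_0$ and $H_1$ be the projections on $V$ of $H$ and of $\{(x,v)\in H:\|x-x_0\|\le1\}$. Then $\operatorname{int}\operatorname{cl}H_1=\operatorname{int}H_1$. Moreover, $v_0\in\operatorname{int}H_0$ implies $v_0\in\operatorname{int}H_1$.*

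This applies both to $G$ and to its image $G_A$ under the isomorphism $(x,v)\mapsto(x,v+AQx)$. The projection of $G_A$ on $V$ is $R(A)$.

We call the support function $\sigma$ of a convex subset of $V$ containing $0$ *positive* if $\sigma(v^*)>0$ for all $v^*\ne0$, and *coercive* if $\inf\{\sigma(v^*):\|v^*\|=1\}>0$. For positive $\sigma$ we have

$$\|v_n^*\|=1\ \text{ and }\ \sigma(v_n^*)\to0\quad\Longrightarrow\quad v_n^*\to0\ \text{ weak}^*. \tag{$*$}$$

Indeed, $\sigma$ is weak\* lower semicontinuous, so zero is the only possible cluster point of the sequence in the weak\* compact ball $B_{V^*}$.

LEMMA 3.2 (Small fatal perturbations). *Suppose $(A,y)$ is fatal, of size less than $\gamma$. Then for some $(x_0,v_0)\in G$, the support function $\sigma$ of the set*

$$D=\{(v-v_0)+AQ(x-x_0):\ (x,v)\in G,\ \|x-x_0\|\le1\}$$

*is positive but not coercive, whereas $v^*\mapsto\sigma(v^*)+\|Q\|\,\|A^*v^*\|$ is coercive.*

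*Proof.* Fix $s$ with $\|A\|\vee\|y\|<s<\gamma$. Each pair $(A^*v^*,v^*)$ is $s$-dominated, so Lemma 2.1 shows

$$\sup_{z\in R(A)}\langle v^*,z\rangle=h(Q^*A^*v^*,v^*)>s\|v^*\|\quad\text{for all }v^*\ne0. \tag{$**$}$$

By separation, $sB_V\subset\operatorname{cl}R(A)$. Thus $y$ is interior to the closure of the convex set $R(A)$ without belonging to $R(A)$. It follows that $R(A)$ has empty interior.

Choose $(x_1,v_1)\in G$ with $\|v_1+AQx_1\|<s$. Since $\gamma>0$, Proposition 2.3 gives $0\in\operatorname{int}R(0)$. Hence, for small $\theta>0$, the point

$$(x_0,v_0)=(1-\theta)(x_1,v_1)+\theta(\bar x,0)\in G$$

satisfies $v_0\in\operatorname{int}R(0)$, and $p=v_0+AQx_0$ has norm less than $s$.

Given $v^*\ne0$, inequality $(**)$ provides $(x,v)\in G$ with $\langle v^*,v+AQx-p\rangle>0$. Moving $(x,v)$ towards $(x_0,v_0)$ shows $\sigma(v^*)>0$.

The set $D\subset R(A)-p$ has empty interior. So does its closure, by Theorem 3.1 applied to $G_A$. Hence $\sigma$ is not coercive.

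Finally, Theorem 3.1 applied to $G$ gives $\delta>0$ such that each element of $\delta B_V$ has the form $v-v_0$, with $(x,v)\in G$ and $\|x-x_0\|\le1$. Thus $\delta B_V\subset D+AQ(B_X)$, and comparing support functions proves the last claim. □

The next definition is modelled on Weyl's criterion for the essential spectrum.

DEFINITION 3.3 (Singular sequences). A sequence $(x_n^*,u_n^*,v_n^*)$ in $X^*\times U^*\times V^*$ is *$r$-singular* if each $(u_n^*,v_n^*)$ is $r$-dominated, $\|v_n^*\|=1$, both $(u_n^*)$ and $(v_n^*)$ are weak\* null, $\|x_n^*\|\to0$, and

$$\limsup_n\, h(Q^*u_n^*+x_n^*,v_n^*)\le0.$$

We denote by $\omega$ the infimum of those $r\ge0$ for which an $r$-singular sequence exists.

PROPOSITION 3.4 (Lower bound). $\rho\ge\gamma\wedge\omega$.

*Proof.* Let $(A,y)$ be fatal, of size $r<\gamma$. We show $\omega\le r$. By Lemma 3.2 there are unit vectors $v_n^*$ for which the numbers $\varepsilon_n=\sigma(v_n^*)$ are finite, positive, and tend to zero. By $(*)$ the sequence $(v_n^*)$ is weak\* null, and hence so is $u_n^*=A^*v_n^*$. Each pair $(u_n^*,v_n^*)$ is $r$-dominated.

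The affine function

$$\varphi_n(x,v)=\langle Q^*u_n^*,x-x_0\rangle+\langle v_n^*,v-v_0\rangle$$

is at most $\varepsilon_n$ at points of $G$ with $\|x-x_0\|\le1$. By convexity it is at most $\varepsilon_n(1+\|x-x_0\|)$ throughout $G$. Apply Lemma 2.2, with $k=1$, to the set of points $(x-x_0,\varphi_n(x,v)/\varepsilon_n)$ with $(x,v)\in G$. We obtain $x_n^*$ with $\|x_n^*\|\le\varepsilon_n$ and

$$\varphi_n(x,v)+\langle x_n^*,x-x_0\rangle\le\varepsilon_n\quad\text{on }G.$$

Therefore

$$h(Q^*u_n^*+x_n^*,v_n^*)\le\varepsilon_n+\langle Q^*u_n^*+x_n^*,x_0\rangle+\langle v_n^*,v_0\rangle\to0,$$

and the sequence is $r$-singular. □

For some structures the errors $x_n^*$ can be absorbed into the blocks.

DEFINITION 3.5 (Saturation). The structure is *saturated* if, for every nonempty $I\subset\{1,\dots,k\}$, either the operator $x\mapsto(Q_ix)_{i\in I}$ is bounded below or $\sum_{i\notin I}P_i(V_i)=Y$.

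PROPOSITION 3.6. *If the structure is saturated, then $\gamma\le\omega$.*

*Proof.* Take an $r$-singular sequence. Passing to a subsequence, assume that the norm of each component $v_{n,i}^*$ converges. Let $I$ be the set of indices with positive limit, which is nonempty since $\|v_n^*\|=1$.

Suppose $\sum_{i\notin I}P_i(V_i)=Y$. By the classical open mapping theorem there is a constant $\kappa$ such that each $v\in B_V$ satisfies $Pv=Pv'$ for some $v'\in\kappa B_V$ whose components in $I$ vanish. For large $n$ the value $h(Q^*u_n^*+x_n^*,v_n^*)$ is finite. Since $G$ is invariant under translation by $\{0\}\times\ker P$, the functional $v_n^*$ then vanishes on $\ker P$. Hence

$$1=\|v_n^*\|\le\kappa\sum_{i\notin I}\|v_{n,i}^*\|\to0,$$

a contradiction.

So $x\mapsto(Q_ix)_{i\in I}$ is bounded below. By the Hahn–Banach theorem we can write $x_n^*=Q^*e_n^*$, where $\|e_n^*\|\to0$ and the components of $e_n^*$ outside $I$ vanish. For any $s>r$ and large $n$, the pair $(u_n^*+e_n^*,v_n^*)$ is $s$-dominated and $h(Q^*(u_n^*+e_n^*),v_n^*)\le s$. Lemma 2.1 gives $\gamma\le s$. □

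To turn a singular sequence into a fatal perturbation we must construct operators. We call a pair of spaces $(E,F)$ *standard* in each of the following cases:

(a) $E$ or $F$ is finite-dimensional;

(b) both are Hilbert spaces;

(c) $E=\ell_p$ and $F=\ell_q$, with $1<p\le q<\infty$;

(d) $E$ is arbitrary and $F=c_0$.

We use the familiar gliding hump argument [1]. A coordinatewise null bounded sequence in $\ell_s$, where $1\le s<\infty$, has a subsequence lying within any prescribed positive errors of a sequence of vectors with disjoint finite supports. Likewise, a weakly null sequence of unit vectors in Hilbert space has a subsequence asymptotic to an orthonormal sequence.

LEMMA 3.7 (Interpolation). *Let $(E,F)$ be standard, and let $u_n^*\in E^*$ and $v_n^*\in F^*$ be weak\* null sequences with $\|u_n^*\|\le r\|v_n^*\|$. Then some $T\in L(E,F)$ with $\|T\|\le r$ satisfies $\|T^*v_n^*-u_n^*\|\to0$ along a subsequence.*

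*Proof.* Both sequences are bounded, so we may assume $\|u_n^*\|\to\alpha$ and $\|v_n^*\|\to\beta$, where $\alpha\le r\beta$. If $\alpha=0$, take $T=0$. This covers case (a).

Otherwise $\beta>0$, and along a subsequence we can find unit vectors $f_n,g_n$ with

$$\|u_n^*-\alpha f_n\|\to0,\qquad\|v_n^*-\beta g_n\|\to0,$$

chosen as follows. In case (b), both sequences are orthonormal. In case (c), each has disjoint finite supports. In case (d), the $g_n$ have disjoint finite supports and $f_n=u_n^*/\|u_n^*\|$.

Choose unit vectors $z_n\in F$ with $\langle g_n,z_n\rangle=1$, having the same support as $g_n$ in cases (c) and (d). Define

$$Tu=\frac\alpha\beta\sum_n\langle f_n,u\rangle z_n.$$

The series converges and $\|T\|\le\alpha/\beta\le r$. In case (b) this is Bessel's inequality. In case (c) it follows from $\sum|\langle f_n,u\rangle|^p\le\|u\|^p$ and $p\le q$. In case (d) it holds because $\langle f_n,u\rangle\to0$. Since $T^*g_n=(\alpha/\beta)f_n$, the result follows. □

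PROPOSITION 3.8 (Upper bound). *If every pair $(U_i,V_i)$ is standard, then $\rho\le\omega$.*

*Proof.* Take an $r$-singular sequence, and apply Lemma 3.7 to each block in turn. We obtain a block diagonal $A$ with $\|A\|\le r$ and, along a subsequence, $\|A^*v_n^*-u_n^*\|\to0$. After adjusting $x_n^*$, we may assume $u_n^*=A^*v_n^*$.

Suppose $R(A)$ has an interior point $p$. Theorem 3.1 gives $\delta,\kappa>0$ with

$$p+\delta B_V\subset\{v+AQx:\ (x,v)\in G,\ \|x\|\le\kappa\}.$$

Consequently

$$\langle v_n^*,p\rangle+\delta\le h(Q^*u_n^*+x_n^*,v_n^*)+\kappa\|x_n^*\|,$$

and in the limit $\delta\le0$. So $R(A)$ has empty interior, and $(A,y)$ is fatal for some arbitrarily small vectors $y$. Hence $\rho\le r$. □

## 4. Thin Cones

We next identify the operators that, whatever the structure, do no more damage than those of rank one. For a closed convex cone $C\subset F$ we write

$$C^\circ=\{v^*\in F^*:\langle v^*,v\rangle\le0\text{ for all }v\in C\}.$$

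DEFINITION 4.1 (Conic cosingularity). A closed convex cone $C\subset F$ is *thin* if $C^\circ$ contains a weak\* null sequence of unit vectors. An operator $T\in L(E,F)$ is *conically cosingular* if $T(E)+C\ne F$ for every thin cone $C$.

Thinness is the failure of sequential normal compactness at the origin [8]. By the Josefson–Nissenzweig theorem, the thin subspaces are the closed subspaces of infinite codimension. Allowing only subspaces in the definition would therefore give Pełczyński's strictly cosingular operators [9].

The following duality is well known.

LEMMA 4.2. *For $T\in L(E,F)$ and a closed convex cone $C\subset F$, the following are equivalent:*

(i) *$T(E)+C=F$;*

(ii) *$0\in\operatorname{int}(T(B_E)+C)$;*

(iii) *for some $\delta>0$, we have $\|T^*v^*\|\ge\delta\|v^*\|$ for all $v^*\in C^\circ$.*

*In particular, compact operators are conically cosingular.*

*Proof.* The support function of $T(B_E)+C$ equals $\|T^*v^*\|$ on $C^\circ$ and $+\infty$ elsewhere. So (iii) says that $0$ is interior to the closure of this set. The equivalences now follow from Theorem 3.1, applied to $\{(u,v):v-Tu\in C\}$ at the origin. The adjoint of a compact operator takes weak\* null sequences to norm null sequences, so for such an operator (iii) fails whenever $C$ is thin. □

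The key step extracts a thin cone from a positive, noncoercive support function.

LEMMA 4.3 (Cancellation). *Let $D\subset V$ be a convex set containing $0$, with positive support function $\sigma$. Let $T\in L(E,F)$ be conically cosingular and let $J\in L(F,V)$. If $v^*\mapsto\sigma(v^*)+\|T^*J^*v^*\|$ is coercive, then so is $\sigma$.*

*Proof.* Choose $\delta>0$ with

$$\sigma(v^*)+\|T^*J^*v^*\|\ge2\delta\|v^*\|\quad\text{for all }v^*.$$

If $\sigma$ is not coercive, there are unit vectors $v_n^*$ with $0<\sigma(v_n^*)\le\delta$ and $\sigma(v_n^*)\to0$. They form a weak\* null sequence by $(*)$, and $\|T\|\,\|J^*v_n^*\|\ge\delta$.

The functionals $v_n^*/\sigma(v_n^*)$ are unbounded in norm. By the uniform boundedness principle they are unbounded at some point. Taking a suitable positive or negative multiple $a$ of that point, and passing to a subsequence, we obtain

$$\|a\|\le\delta\qquad\text{and}\qquad\sigma(v_n^*)\le\langle v_n^*,a\rangle\quad\text{for all }n.$$

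Let $M$ be the closed convex cone generated by $D-a$. Then

$$M^\circ=\{v^*:\ \sigma(v^*)\le\langle v^*,a\rangle\}.$$

This cone contains each $v_n^*$, and on it we have $\|T^*J^*v^*\|\ge\delta\|v^*\|$. By Lemma 4.2, $JT(E)+M=V$.

Put $C=J^{-1}(M)$. For each $z\in F$ there is $u\in E$ with $Jz-JTu\in M$, so $T(E)+C=F$. But $C^\circ$ contains the weak\* null sequence $(J^*v_n^*)$, whose norms are bounded away from zero. Thus $C$ is thin, contradicting the assumption on $T$. □

PROPOSITION 4.4 (Cosingular perturbations). *A fatal perturbation whose blocks are all conically cosingular has size at least $\gamma$.*

*Proof.* Otherwise, take $\sigma$ from Lemma 3.2. Let $J_i$ be $\|Q\|$ times the natural embedding of $V_i$ in $V$, and put

$$\sigma_j(v^*)=\sigma(v^*)+\sum_{i\le j}\|A_i^*J_i^*v^*\|\qquad(j=0,\dots,k).$$

Each $\sigma_j$ is positive, and is the support function of the convex set $D+\sum_{i\le j}J_iA_i(B_{U_i})$. By Lemma 3.2, $\sigma_k$ is coercive. Applying Lemma 4.3 $k$ times shows that $\sigma_0=\sigma$ is coercive, a contradiction. □

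For separable or reflexive target spaces, no further operator can be admitted.

PROPOSITION 4.5 (Sharpness). *Fix the spaces $U_i$ and $V_i$. Suppose $V_j$ is separable or reflexive and $T\in L(U_j,V_j)$ is not conically cosingular. Then there are spaces $X,Y$, a structure, and a surjective closed convex process $\Phi$ such that, for $b=0$, we have $\gamma=+\infty$, yet some perturbation of size $\|T\|$ with $A_j=T$ is fatal.*

*Proof.* Take a thin cone $C$ with $T(U_j)+C=V_j$, and a weak\* null sequence of unit vectors $v_n^*\in C^\circ$. Enlarging $C$, we may assume

$$C=\{v:\langle v_n^*,v\rangle\le0\text{ for all }n\}.$$

Then $C$ contains $N=\bigcap_n\ker v_n^*$. The space $V_j/N$ is separable. This is clear if $V_j$ is separable, and if $V_j$ is reflexive then the dual of $V_j/N$ is the norm closed span of the $v_n^*$.

Choose unit vectors $e_m\in V_j$ whose images span a dense subspace of $V_j/N$. Define a compact operator $K\colon\ell_2\to V_j$ by $Kz=\sum2^{-m}z_me_m$. The cone $K(\ell_2)+C$ is dense in $V_j$, but by Lemma 4.2 it is not all of $V_j$.

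Let $X=U_j\times\ell_2$ and $Y=V_j$, and define

$$\Phi(u,z)=-Tu+Kz+C.$$

This is a surjective closed convex process. Let $P_j$ be the identity, let $Q_j(u,z)=u$, and let all other $P_i,Q_i$ be zero.

By Lemma 4.2 the set $-T(B_{U_j})+C$ contains a ball about $0$. Adding the dense cone $K(\ell_2)+C$ gives $\Phi(B_{U_j}\times\ell_2)=Y$. Thus every system $S(y)$ has a solution with all $w_i=2$, and $\gamma=+\infty$.

On the other hand, with $A_j=T$ and the other blocks zero, (1.2) reads $y_j\in Kz+C$. This is inconsistent for some arbitrarily small vectors $y_j$. □

## 5. Structured Distance to Inconsistency

The preceding sections combine as follows.

THEOREM 5.1 (Structured distance). *Let $\Phi\colon X\to Y$ have closed convex graph, let $b\in\Phi(X)$, and consider any structure $(P_i,Q_i)_{i=1}^k$, all spaces being Banach. Then*

$$\gamma\wedge\omega\le\rho\le\gamma,$$

*and the following three quantities are equal:*

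(i) *the distance to inconsistency using blocks of rank at most one;*

(ii) *the distance to inconsistency using conically cosingular blocks;*

(iii) *$\gamma=\inf\{\|y\|:S(y)\text{ inconsistent}\}$.*

*If the structure is saturated, they also equal $\rho$. If every pair $(U_i,V_i)$ is standard, as holds for Hilbert spaces, then $\rho=\gamma\wedge\omega$, whether or not the structure is saturated.*

*Proof.* The bounds are Propositions 2.3 and 3.4. Rank-one operators are conically cosingular by Lemma 4.2, so Propositions 2.3 and 4.4 show that (i), (ii) and (iii) agree. The last two assertions follow from Propositions 3.6 and 3.8. □

THEOREM 5.2 (Characterization). *Fix Banach spaces $U_i,V_i$ $(i=1,\dots,k)$, with each $V_i$ separable or reflexive. The following are equivalent:*

(i) *$\rho=\gamma$ for all $X,Y,\Phi,b,P_i,Q_i$ as in Theorem 5.1;*

(ii) *for all such data with $\Phi$ a surjective closed convex process and $b=0$, finiteness of $\rho$ implies finiteness of $\gamma$;*

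(iii) *for each $i$, every operator from $U_i$ to $V_i$ is conically cosingular.*

*The implication* (iii) $\Rightarrow$ (i) *holds for arbitrary Banach spaces $V_i$.*

*Proof.* Clearly (i) implies (ii). Proposition 4.5 shows that (ii) implies (iii), and Theorem 5.1 shows that (iii) implies (i). □

We call a pair $(E,F)$ *exact* if every operator from $E$ to $F$ is conically cosingular, so condition (iii) asks that each $(U_i,V_i)$ be exact. Recall that $E$ is a *Grothendieck space* if weak\* null sequences in $E^*$ are weakly null. Examples are $\ell_\infty$ and the reflexive spaces [4]. A related description of these spaces through cones in the dual appears in [12].

COROLLARY 5.3 (Classical spaces).

(i) *A pair of Hilbert spaces is exact if and only if one of them is finite-dimensional.*

(ii) *For $1<p,q<\infty$, the pair $(\ell_p,\ell_q)$ is exact if and only if $p\ne q$.*

(iii) *The pair $(E,c_0)$ is exact if and only if $E$ is a Grothendieck space.*

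*Proof.* (i) Finite-rank operators are conically cosingular. If both spaces are infinite-dimensional, take a partial isometry $T$ of infinite rank. The orthogonal complement $C$ of its range is thin, and $T(E)+C=F$.

(ii) For $p=q$, take the identity and $C=\{0\}$. For $p>q$, every operator from $\ell_p$ to $\ell_q$ is compact, by Pitt's theorem [1].

Suppose $p<q$, so the conjugate exponents satisfy $q'<p'$. Consider any operator $T$ and thin cone $C$, with a weak\* null sequence of unit vectors $v_n^*\in C^\circ$. Along a subsequence, each of $(v_n^*)$ and $(T^*v_n^*)$ differs from a disjointly supported sequence by errors whose norms sum to at most $1/2$. The vector $s_m^*=v_1^*+\dots+v_m^*\in C^\circ$ then satisfies

$$\|s_m^*\|\ge\tfrac12m^{1/q'}-\tfrac12,\qquad\|T^*s_m^*\|\le(\|T\|+\tfrac12)m^{1/p'}+\tfrac12.$$

Letting $m\to\infty$ shows that condition (iii) of Lemma 4.2 fails.

(iii) Suppose $E$ is a Grothendieck space, and consider $T$, $C$ and $v_n^*\in\ell_1$ as above. Along a subsequence, the $v_n^*$ lie within $1/4$ of disjointly supported vectors, so all their convex combinations have norm at least $1/2$. The sequence $(T^*v_n^*)$ is weak\* null, hence weakly null. By Mazur's theorem it has convex combinations of arbitrarily small norm. Again condition (iii) of Lemma 4.2 fails.

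If $E$ is not a Grothendieck space, there are a weak\* null sequence $(u_n^*)$ and an element $u^{**}\in E^{**}$ with $\langle u^{**},u_n^*\rangle\ge1$ for all $n$. Define $Tu=(\langle u_n^*,u\rangle)_n$, and let $C$ be the nonpositive cone of $c_0$. Its polar is the nonnegative cone of $\ell_1$, so $C$ is thin. For $\lambda\in C^\circ$ we have

$$\|u^{**}\|\,\|T^*\lambda\|\ge\sum_n\lambda_n\langle u^{**},u_n^*\rangle\ge\|\lambda\|.$$

Hence $T(E)+C=c_0$, by Lemma 4.2. □

EXAMPLE 5.4 (Earlier formulas). Let $\Phi$ be a closed convex process. The unstructured case, where $k=1$ and $P,Q$ are identity maps, is saturated. A solution $(x,w)$ of $S(y)$ gives the solution $(x/w,1/w)$ of (1.1). Conversely, if $(x,t)$ solves (1.1) and $0<\theta<1$, then $S(\theta y)$ is consistent: use $(x/t,1/(\theta t))$ if $t>0$, and $(\bar x+\theta wx,w)$ with $w$ large if $t=0$. Thus $\gamma$ is the infimum associated with (1.1), and Theorem 5.1 contains the distance formula of [6, Thm 4.5].

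Now allow any structure, but suppose $\Phi$ is surjective and $b=0$. Then $R(A)$ is a cone, and it equals $V$ exactly when $\Phi+PAQ$ is surjective. For the nontrivial direction, suppose $R(A)=V$ and $c\in\Phi(x)$. The range of $\Phi+PAQ$ contains both $c+PAQx$ and $-PAQx$, and hence contains $c$.

So in this case $\rho$ is the structured distance to nonsurjectivity. Rescaling $S(y)$, and reading $w_i/0$ as $+\infty$, gives

$$\gamma=\inf_{v\in B_V}\ \sup_{x\in X,\ w_i>0}\Big\{\min_i\frac{w_i}{\|Q_ix\|}:\ \sum_iw_iP_iv_i\in\Phi(x)\Big\}.$$

In finite dimensions every pair is exact, and we recover the primal formula and the rank-one reduction of [7, Thm 5.1].

EXAMPLE 5.5 (Operator matrices). If every $Q_i$ is the identity, the structure is saturated for any choice of the $P_i$. This covers independent perturbations of several groups of constraints, with the remaining constraints held fixed.

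Next let $X=\prod_\beta X_\beta$ and $Y=\prod_\alpha Y_\alpha$ be finite products. Take one block for each pair $(\alpha,\beta)$, with $P_{\alpha\beta}$ a nonzero multiple of the embedding of $Y_\alpha$ and $Q_{\alpha\beta}$ a nonzero multiple of the projection onto $X_\beta$. A set $I$ of blocks either meets every column $\beta$ or omits a whole column, and these cases give the two alternatives of Definition 3.5. For both kinds of structure, therefore, $\rho=\gamma$ in arbitrary Banach spaces.

EXAMPLE 5.6 (A linear equation). Define $K\colon\ell_2\to\ell_2$ by $(Kz)_n=z_n/n$. Take $\Phi(u,z)=\{u+Kz\}$ and $b=0$, with a single block perturbing only the coefficient of $u$. The perturbed equation is

$$(I+A)u+Kz=y,\qquad u,z\in\ell_2.$$

Since $K$ has dense range, every system $S(y)$ is solvable with $w=2$, so $\gamma=+\infty$. By Theorem 5.1, no compact perturbation of any size is fatal.

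However, the equation is solvable for all $y$ when $\|A\|<1$, whereas for $A=-I$ it is inconsistent for some arbitrarily small $y$. Thus $\rho=1$, and Theorem 5.1 gives $\omega=1$. The term $\omega$ is therefore needed even for a single block and a linear equation in Hilbert space.

We do not know whether the assumption that each $V_i$ be separable or reflexive can be dropped from the necessity part of Theorem 5.2.
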